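\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{\mathsf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Texit}{T_{\mathrm{exit}}}
\newcommand{\hT}{\bar{T}}
\newcommand{\htau}{\hat{\tau}}

\begin{document}

\title{Exact survivability conditions for delayed\\supply networks with stock-limited flows}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The inventories that let a delayed supply chain outlast a demand shock were recently characterized for a serial chain with identical stages, a constant shock, and one fixed flow policy.
We characterize them over all policies, for single-commodity networks with arbitrary topology, positive delays, and any given demand profile, assuming that shipments are limited only by a rate proportional to the stock of the sender.
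We then determine exactly which networks can be tested by examining a bounded number of time instants together.
If the routes satisfy a dominance property, one instant per retailer is enough and the conditions are explicit.
In every other network, no fixed number of instants is enough for all demand profiles.
Using $k$ instants per retailer gives an error of order at most $1/k$, and a three-node example with a constant shock attains this order.
The conditions also yield cost-minimizing reserves and a shock-mode controller with a continuous-time guarantee.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A surge in demand beyond production capacity has to be served from stock. Whether the stock is sufficient depends on where it is held, how fast it can be released, and which routes it takes. Robust control of production--distribution systems mainly concerns demands that can be served forever \cite{blanchini2000}. For a surge, the relevant quantity is instead a finite time-to-survive \cite{simchi2015}.

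Giordano, Lo Iudice, Olm, and Coraggio \cite{giordano2026} studied this quantity for a serial chain with transportation delays, in which each facility ships at a rate bounded by a multiple of its stock. Their Theorem~1 gives necessary and sufficient conditions on the initial inventories for the first stockout to occur after a prescribed time. It assumes a common delay, a common release rate, constant flow histories, constant input and demand, and maximum flows. Other policies and other topologies are left open there. A general network poses a new difficulty: the route that best serves one instant may be a poor choice for another, so the instants can no longer be examined separately.

Several related problems are well understood. Optimal control of positive networks with one linear cost has a linear value function \cite{rantzer2022,ohlin2024,blanchini2023}. The best probability of meeting one deadline in a stochastic network solves a Bellman recursion \cite{fan2005}, and routes can be compared by stochastic dominance \cite{nie2009}. Monotonicity in cumulative flows gives exact convex relaxations when the routing is fixed \cite{schmitt2018}. For flows over time with constant arc capacities, feasibility has a cut characterization \cite{hoppe2000,skutella2023}, and the multi-sink networks with zero transit times that always admit an earliest arrival flow have been classified \cite{schmidt2014}. To our knowledge, no earlier work determines how many deadlines must be considered jointly when flows are limited by stock.

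This paper makes three contributions.
First, we characterize survival over all policies for networks with cycles, several sources and retailers, unequal delays and release rates, and time-varying data (Theorem~\ref{thm:general}). The proof combines the linear value functions of \cite{rantzer2022,ohlin2024,blanchini2023,fan2005} with Lagrangian duality, as is done for constrained Markov decision processes \cite{altman1999}.
Second, as our main result, we classify these networks (Theorem~\ref{thm:dichotomy}). Either one deadline per retailer decides survival in every scenario, through explicit inequalities, or no fixed number of deadlines does. The first class contains the chain of \cite{giordano2026}, as well as every single-retailer network with a common delay and release rate.
Third, we show that the worst-case error of testing $k$ deadlines per retailer is of order $1/k$, and we use the characterization to select reserves and shock-mode flows.

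%---------------------------------
\section{Modeling}
\label{sec:modeling}

A \emph{network} is a finite directed graph without self-loops or parallel arcs, whose nodes are divided into warehouses $\W$ and retailers $\Ret$. Retailers have no outgoing arcs. The set $\Ret_i$ of retailers reachable from a warehouse $i$ is nonempty. Each arc $(i,h)$ has a delay $\tau_{ih}>0$, and each warehouse has a release rate $\beta_i>0$. We write $\htau_{ih}$ for the least total delay of a path from $i$ to $h$. The inventories obey
\begin{subequations}\label{eq:dynamics}
\begin{align}
\dot x_i(t)&=u_i(t)+\sum_h f_{hi}(t-\tau_{hi})-\sum_h f_{ih}(t),\\
\dot x_j(t)&=\sum_h f_{hj}(t-\tau_{hj})-d_j(t),\label{eq:retailer}
\end{align}
\end{subequations}
for $i\in\W$ and $j\in\Ret$, where the sums run over existing arcs.

A \emph{scenario} consists of a horizon $\hT>0$, initial inventories $\mathbf{x}_0\ge0$, flow histories $f_{ih}=\eta_{ih}$ on $[-\tau_{ih},0)$, input capacities $\bar u_i(t)$, and demands $d_j(t)$. All these functions are bounded, measurable, and nonnegative. We set $D\coloneqq\max_j\int_0^{\hT}d_j\dd t$.

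A \emph{policy} is a measurable pair $(\mathbf u,\mathbf f)$ on $[0,\hT]$ that satisfies, almost everywhere,
\begin{equation}\label{eq:constraints}
0\le u_i\le\bar u_i,\qquad f_{ih}\ge0,\qquad \sum_h f_{ih}\le\beta_i x_i .
\end{equation}
Every push, pull, or anticipative control law that respects \eqref{eq:constraints} generates such a pair. A \emph{maximum-flow policy} has the form
\begin{equation}\label{eq:maxflow}
u_i=\bar u_i,\qquad f_{ih}(t)=\alpha_{ih}(t)\beta_i x_i(t),
\end{equation}
with routing fractions $\alpha_{ih}\ge0$ and $\sum_h\alpha_{ih}=1$. The model of \cite{giordano2026} is the case of a directed path with equal delays, equal rates, and input at the first node only.

The \emph{exit time} $\Texit$ is the first time at which some retailer has no stock. We continue to use \eqref{eq:retailer} afterwards, which does not affect $\Texit$. A \emph{deadline} is a pair $(j,t)\in\Omega\coloneqq\Ret\times[0,\hT]$. For a nonempty closed set $\Theta\subseteq\Omega$, define the margin
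\begin{equation}\label{eq:margin}
m(\Theta)\coloneqq\max_{(\mathbf u,\mathbf f)}\ \min_{(j,t)\in\Theta}x_j(t).
\end{equation}

The maximum in \eqref{eq:margin} exists. Indeed, mass conservation bounds the warehouse inventories, so the policies form a bounded, closed, convex subset of $L^2$, which is weakly compact. Weak convergence of policies gives pointwise convergence of inventories, and a common Lipschitz constant makes it uniform. Hence the retailer trajectories form a compact convex subset of $C(\Omega)$. The same holds for maximum-flow policies, which are defined by two additional linear equalities at each warehouse.

Let $m^\star\coloneqq m(\Omega)$. Some policy achieves $\Texit>\hT$ if and only if $m^\star>0$, in which case we say that the network \emph{can survive}. Let $m_k$ be the infimum of $m(\Theta)$ over the sets $\Theta$ with at most $k$ deadlines per retailer. The test $m_k>0$ examines $k$ instants per retailer at a time, and may use a different policy for each choice of instants.

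We aim to (i) characterize the inventories for which $m^\star>0$, (ii) decide when this can be read from some $m_k$, and (iii) construct reserves and flows that ensure survival.

%---------------------------------
\section{Exit time characterization}
\label{sec:exit}

Section~\ref{subsec:prices} expresses weighted averages of the retailer inventories under an arbitrary policy. Section~\ref{subsec:general} derives the survival conditions from this expression. Section~\ref{subsec:dichotomy} identifies the networks in which a bounded number of deadlines is enough.

\subsection{Dynamics of the network with arbitrary flow rates}
\label{subsec:prices}

Let $\mu$ be a finite nonnegative Borel measure on $\Omega$, and let $\langle\mu,x\rangle$ be the integral of $(j,t)\mapsto x_j(t)$ against $\mu$. We assign a \emph{price} to each node at each time $t\ge0$. All prices vanish for $t>\hT$. For $t\le\hT$, the price of a retailer is $p_j(t)\coloneqq\mu(\{j\}\times[t,\hT])$, and that of a warehouse is given by
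\begin{subequations}\label{eq:prices}
\begin{align}
q_i(t)&=\max_h\,p_h(t+\tau_{ih}),\label{eq:q}\\
p_i(t)&=\int_t^\infty\beta_i\e^{-\beta_i(s-t)}q_i(s)\dd s.\label{eq:p}
\end{align}
\end{subequations}
These equations determine the prices uniquely, backward in steps of length $\min\tau_{ih}$. By induction over the steps, all prices are nonnegative and nonincreasing. In particular, $p_i\le q_i$.

Extend each $\eta_{hi}$ by zero to nonnegative times. Let $b_i(t)$ equal $\sum_h\eta_{hi}(t-\tau_{hi})$, plus $\bar u_i(t)$ if $i\in\W$, and minus $d_i(t)$ if $i\in\Ret$. Define
\begin{equation}\label{eq:J}
J(\mu)\coloneqq\sum_{i\in\W\cup\Ret}\Big[p_i(0)x_{0,i}+\int_0^{\hT}p_i(t)b_i(t)\dd t\Big].
\end{equation}
A maximum-flow policy is \emph{greedy} for $\mu$ if, at almost every time, it uses only arcs that attain the maximum in \eqref{eq:q}. One is obtained by breaking ties in a fixed order.

\begin{proposition}\label{prop:identity}
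Every policy satisfies
\begin{equation}\label{eq:identity}
\langle\mu,x\rangle=J(\mu)-\sum_{i\in\W}\int_0^{\hT}\Lambda_i(t)\dd t,
\end{equation}
where
\begin{align*}
\Lambda_i\coloneqq{}&p_i(\bar u_i-u_i)+(q_i-p_i)\Big(\beta_ix_i-\sum_hf_{ih}\Big)\\
&+\sum_h\big(q_i-p_h(\cdot+\tau_{ih})\big)f_{ih}.
\end{align*}
Hence $\langle\mu,x\rangle\le J(\mu)$, with equality for greedy policies.
\end{proposition}

\begin{proof}
By Fubini's theorem, retailer $j$ contributes $p_j(0)x_{0,j}+\int_0^{\hT}p_j\dot x_j\dd t$ to $\langle\mu,x\rangle$. For a warehouse, $p_i(\hT)=0$ and $\dot p_i=-\beta_i(q_i-p_i)$, so
\[
0=p_i(0)x_{0,i}+\int_0^{\hT}\big[p_i\dot x_i-\beta_i(q_i-p_i)x_i\big]\dd t .
\]
Add these expressions and substitute \eqref{eq:dynamics}. For $t\ge0$, the coefficient of $f_{ih}(t)$ is $p_h(t+\tau_{ih})-p_i(t)$. Adding and subtracting $q_i(t)$ in this coefficient gives \eqref{eq:identity}. Each term of $\Lambda_i$ is nonnegative and vanishes for a greedy policy.
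\end{proof}

Thus $p_i(t)$ is the best weighted service obtainable from one unit held at node $i$ at time $t$. The terms of $\Lambda_i$ are the losses due to idle production, withheld stock, and inferior routes.

\subsection{Lower bound on exit time over all policies}
\label{subsec:general}

Let $\mathcal P$ denote the set of probability measures on $\Omega$.

\begin{theorem}\label{thm:general}
For every network and scenario of Section~\ref{sec:modeling},
\begin{equation}\label{eq:minimax}
m^\star=\min_{\mu\in\mathcal P}J(\mu),
\end{equation}
and $m^\star$ is attained by a maximum-flow policy. Consequently, some policy achieves $\Texit>\hT$ if and only if $J(\mu)>0$ for all $\mu\in\mathcal P$. Moreover, for every $k\ge1$,
\begin{equation}\label{eq:rate}
m^\star\le m_k\le m^\star+D/k .
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:identity} gives $m^\star\le J(\mu)$ for all $\mu\in\mathcal P$.

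Let $m'\le m^\star$ be the best margin over $\Omega$ among maximum-flow policies. Their trajectories form a convex set disjoint from the open convex set $Y=\{y\in C(\Omega):\min y>m'\}$. By the Hahn--Banach and Riesz theorems, there is a nonzero signed measure $\mu$ with $\langle\mu,x\rangle\le\langle\mu,y\rangle$ for all such trajectories $x$ and all $y\in Y$. Adding a nonnegative function to an element of $Y$ keeps it in $Y$. Hence $\mu\ge0$, and we may take $\mu\in\mathcal P$. Choose a greedy policy and let $y$ decrease to the constant $m'$. This gives $J(\mu)\le m'$, which proves \eqref{eq:minimax} and $m'=m^\star$.

The first inequality in \eqref{eq:rate} is immediate. For the second, divide $[0,\hT]$, for each retailer, into $k$ intervals carrying equal demand. Let $\Theta_k$ be the set of their left endpoints. Under any policy, $x_j$ falls by at most $D/k$ within one interval, so
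\begin{equation}\label{eq:grid}
\min_\Omega x\ge\min_{\Theta_k}x-D/k .
\end{equation}
Therefore $m^\star\ge m(\Theta_k)-D/k\ge m_k-D/k$.
\end{proof}

Each condition $J(\mu)>0$ is an affine inequality in $\mathbf x_0$, with coefficients given by one backward pass of \eqref{eq:prices}. A single violated inequality rules out every control law, including those that know the demand in advance.

\subsection{Number of deadlines needed}
\label{subsec:dichotomy}

For a unit mass at $(j,t)$, the prices depend only on the remaining time. We write them as $p_i(s)=V_i^j(t-s)$ and $q_i(s)=Q_i^j(t-s)$. All these functions vanish for negative arguments. For $r\ge0$, we have $V_j^j(r)=1$, $V_{j'}^j(r)=0$ at the other retailers, and
\begin{equation}\label{eq:V}
\begin{aligned}
Q_i^j(r)&=\max_hV_h^j(r-\tau_{ih}),\\
V_i^j(r)&=\int_0^r\beta_i\e^{-\beta_i(r-s)}Q_i^j(s)\dd s
\end{aligned}
\end{equation}
at warehouses. This is a version of the on-time arrival recursion of \cite{fan2005}. The functions are nondecreasing, right-continuous, and bounded by $1$. The value $V_i^j(r)$ is zero for $r<\htau_{ij}$ and positive for $r>\htau_{ij}$. Also,
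\begin{equation}\label{eq:strict}
V_i^j(r)\le(1-\e^{-\beta_ir})\,Q_i^j(r),\qquad i\in\W,\ r\ge0 .
\end{equation}

For $j\in\Ret_i$, call an arc $(i,h)$ \emph{$j$-dominant} if $V_h^j(r-\tau_{ih})=Q_i^j(r)$ for all $r$. The preceding properties give three facts.
\begin{itemize}
\item[(F1)] A $j$-dominant arc satisfies $\tau_{ih}+\htau_{hj}=\htau_{ij}$.
\item[(F2)] If the arc $(i,j)$ exists, no other arc leaving $i$ is $j$-dominant. Indeed, $Q_i^j$ reaches $1$, whereas $V_h^j<1$ for $h\ne j$.
\item[(F3)] If a path from $i$ to $j$ consists of $j$-dominant arcs, then $V_i^j$ is the distribution function of its \emph{lead time}. This is its total delay plus one independent exponential variable of rate $\beta_h$ for each warehouse $h$ on it.
\end{itemize}

Let $S\subseteq\Ret_i$ be nonempty. Warehouse $i$ is a \emph{hub} for $S$ if, for each $j\in S$, the arc $(i,j)$ exists and is $j$-dominant. It is a \emph{relay} for $S$ if a single arc from $i$ to a warehouse is $j$-dominant for all $j\in S$. The network is \emph{ordered} if every warehouse $i$ is a hub or a relay for $\Ret_i$. This property does not involve the scenario.

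\begin{theorem}\label{thm:dichotomy}
For every network of Section~\ref{sec:modeling}, the following are equivalent:
\begin{itemize}
\item[(a)] the network is ordered;
\item[(b)] $m^\star=m_1$ in every scenario;
\item[(c)] there is a $k\ge1$ such that $m_k>0$ implies $m^\star>0$ in every scenario.
\end{itemize}
An ordered network can survive if and only if, for every nonempty $S\subseteq\Ret$ and all times $t_j\in[0,\hT]$, $j\in S$,
\begin{equation}\label{eq:explicit}
\begin{aligned}
\sum_{i\in\W\cup\Ret}\Big[&x_{0,i}\max_{j\in S}V_i^j(t_j)\\
&+\int_0^{\hT}b_i(s)\max_{j\in S}V_i^j(t_j-s)\dd s\Big]>0 .
\end{aligned}
\end{equation}
If an ordered network has one retailer $j$, the maximum-flow policy along $j$-dominant arcs maximizes $x_j(t)$ for all $t$ simultaneously.
\end{theorem}

\begin{proof}
Clearly (b) implies (c). Step~1 proves the assertions about ordered networks. Steps~2--4 prove that (c) implies (a).

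\smallskip
\emph{Step 1: ordered networks.}
At each relay, fix an arc as in the definition. Such an arc $(i,h)$ has $\Ret_h=\Ret_i$, and by (F1) these arcs form no cycle. Following them from $i$ therefore leads to a hub. Let $X_i$ be the sum of the exponential variables of the warehouses on this route, both ends included, and let $F_i$ be its distribution function. By (F3),
\begin{equation}\label{eq:translate}
V_i^j(r)=F_i(r-\htau_{ij}),\qquad j\in\Ret_i .
\end{equation}
Likewise, the functions $Q_i^j$, $j\in\Ret_i$, are the translates by $\htau_{ij}$ of one nondecreasing function.

We decompose $\mu$ according to the level sets of the retailer prices. For $\lambda>0$, let $t_j^\lambda$ be the largest $t\ge0$ with $p_j(t)\ge\lambda$, or $-\infty$ if there is none. It is well defined because $p_j$ is left-continuous. Let $\mu^\lambda$ put a unit mass at each $(j,t_j^\lambda)$ with $t_j^\lambda\ge0$, and set
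\[
p_i^\lambda(s)=\max_jV_i^j(t_j^\lambda-s),\quad
q_i^\lambda(s)=\max_jQ_i^j(t_j^\lambda-s).
\]

We claim that the integrals of these functions over $\lambda\in(0,\infty)$ are the prices of $\mu$. At retailers this follows from the definition of $t_j^\lambda$. At a warehouse, an index $j\in\Ret_i$ maximizing $t_j^\lambda-\htau_{ij}$ attains both maxima for every $s$. Thus $p_i^\lambda$ and $q_i^\lambda$ satisfy \eqref{eq:p}, and so do their integrals. Every arc satisfies $p_h^\lambda(s+\tau_{ih})\le q_i^\lambda(s)$, with equality on a relay arc. At a hub, $q_i^\lambda(s)$ is the indicator of $\lambda\le\max_{j\in\Ret_i}p_j(s+\tau_{ij})$. In both cases the integrals satisfy \eqref{eq:q}, and the claim follows from uniqueness.

Applied to $\mu^\lambda$, the claim shows that the $p_i^\lambda$ are its prices. Hence $J(\mu^\lambda)$ is the left-hand side of \eqref{eq:explicit} for the times $t_j^\lambda$. Since \eqref{eq:J} is linear in the prices, every $\mu\in\mathcal P$ satisfies
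\[
J(\mu)=\int_0^\infty J(\mu^\lambda)\dd\lambda\ge m_1\int_0^\infty\mu^\lambda(\Omega)\dd\lambda=m_1 ,
\]
where the inequality uses Proposition~\ref{prop:identity}. Together with Theorem~\ref{thm:general}, this gives (b), and the first equality gives criterion \eqref{eq:explicit}. With one retailer, the policy along dominant arcs is greedy for every point mass, which proves the last assertion.

We have also shown that relay arcs and direct arcs attain the maximum in \eqref{eq:q}. For later use, this gives
\begin{equation}\label{eq:representation}
p_i(s)=\mathbb E\max_{j\in\Ret_i}p_j(s+X_i+\htau_{ij}).
\end{equation}

\smallskip
\emph{Step 2: a consequence of (c).}
From now on assume (c), and let $\kappa=k|\Ret|$. Place one unit at a warehouse $i$, leave the other warehouses empty, and take zero histories and input capacities. Let $A_j(t)$ be the amount delivered to $j$ by time $t$. Fix a finite set $\Theta$ of deadlines with positive times. For $\Theta'\subseteq\Theta$, let $K_{\Theta'}$ be the set of $y\in\mathbb R^\Theta$ for which some policy has $A\ge y$ on $\Theta'$. These sets are closed and convex. We claim that
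\begin{equation}\label{eq:helly}
K_\Theta=\bigcap_{|\Theta'|\le\kappa}K_{\Theta'} .
\end{equation}

Suppose that $y$ lies in the intersection but not in $K_\Theta$. By compactness, there is $\delta>0$ such that every policy falls short of $y$ by at least $3\delta$ in some coordinate. Let $Y_j(t)$ be the largest of $0$ and the numbers $y(j,t')$ with $t'\le t$. Choose $\Delta>0$ smaller than all times in $\Theta$, and so small that no policy delivers more than $\delta$ in a period of length $\Delta$. Give each retailer the stock $2\delta$ and the piecewise constant demand whose integral over $[0,t]$ is $\Delta^{-1}\int_t^{t+\Delta}Y_j(s)\dd s$. This integral lies between $Y_j(t)$ and $Y_j(t+\Delta)$. In particular, $m^\star\le-\delta$.

Now take any $\kappa$ or fewer deadlines $(j,t)$. For each one with $Y_j(t+\Delta)>0$, select a coordinate of $y$ that attains this value. Some policy meets all the selected coordinates, so it has $A_j(t)\ge Y_j(t+\Delta)-\delta$ at each of the given deadlines. Thus $m_k\ge\delta$, contradicting (c). This proves \eqref{eq:helly}.

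\smallskip
\emph{Step 3: each retailer has dominant paths.}
Fix $j$ and omit it from $V$, $Q$, and $A$. Write $G_{ih}(r)=V_h(r-\tau_{ih})$. Let $C$ consist of $j$ and the warehouses joined to $j$ by a path of $j$-dominant arcs. Suppose, for a contradiction, that some warehouse outside $C$ can reach $j$. As in Dijkstra's algorithm, we examine the best arc entering $C$.

For each arc entering $C$, (F3) shows that $G$ is eventually a finite sum of polynomials times real exponentials. Any two such functions are eventually equal or eventually strictly ordered. Let $H$ be their pointwise maximum. Choose an entering arc $(i,a)$ and $L>0$ such that $G_{ia}=H>0$ on $[L,\infty)$, and such that every other entering arc has either $G=H$ or $G<H$ throughout $[L,\infty)$. We claim that each arc $(i,h)$ satisfies
\begin{equation}\label{eq:eventual}
G_{ih}\equiv G_{ia}\quad\text{or}\quad G_{ih}<G_{ia}\ \text{on }[L,\infty).
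\end{equation}

First let $h\in C$, and suppose that $G_{ih}=G_{ia}$ on $[L,\infty)$. The Laplace transforms of the two distributions then differ by an entire function. Each has the form $\e^{-z\tau}\prod\beta/(z+\beta)$, so comparing poles shows that they have the same rates, with multiplicities. If there are no rates, then $h=a=j$. Otherwise the two functions are translates of one distribution function that is strictly increasing on $(0,\infty)$, and the shifts must agree.

Next let $h\notin C$. If $h$ is a retailer, then $G_{ih}=0$. For warehouses outside $C$, induction on $r$ in steps of the least delay, using \eqref{eq:strict} and the monotonicity of $H$, gives $Q_h\le H$ and $V_h(r)\le(1-\e^{-\beta_hr})H(r)$. This proves \eqref{eq:eventual}.

Since $i\notin C$, the arc $(i,a)$ is not $j$-dominant. By \eqref{eq:eventual} and right-continuity, $Q_i>G_{ia}$ on some interval $I\subset(0,L)$ of positive length.

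Apply Step~2 at $i$, with the deadlines $(j,t_l)$, where $t_l=lL$ for $l=1,\dots,n$, and $n=\kappa+1$. Set $t_0=0$. By compactness, some policy $\pi$ maximizes $y=(A(t_1),\dots,A(t_n))$ lexicographically. Write its flows as $f_{hh'}=\rho_{hh'}(t)x_h$, with $\rho\ge0$ and $\sum_{h'}\rho_{hh'}\le\beta_h$.

Switching at time $t_{l-1}$ to a policy that is greedy for the deadline $t_l$ leaves the earlier coordinates of $y$ unchanged. Hence the losses in \eqref{eq:identity} for this deadline vanish almost everywhere on $[t_{l-1},t_l]$. On $Z_l\coloneqq t_l-I$ we have $q_i>p_i$ by \eqref{eq:strict}, and $x_i>0$. So, for almost every $s\in Z_l$, we have $\sum_h\rho_{ih}(s)=\beta_i$, and each arc in use satisfies $G_{ih}(t_l-s)>G_{ia}(t_l-s)$. These arcs fall under the second alternative in \eqref{eq:eventual}.

For $l<n$, define a policy $\pi^l$ by splitting the commodity into two parts. The first part starts as the unit at $i$ and follows the rates $\rho$, except that whatever it releases from $i$ during $Z_l$ is sent on $(i,a)$ and joins the second part. The second part follows $j$-dominant arcs at the maximum rate. Each part satisfies \eqref{eq:constraints}, and so does their sum.

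Let $z(s)\ge\e^{-\beta_is}$ be the stock of the first part at $i$. Let $U_h(s,t)$ be the fraction of a unit sent on $(i,h)$ at time $s$ that the rates $\rho$ deliver to $j$ by time $t$. By linearity, the gain of $\pi^l$ over $\pi$ in $A(t)$ is
\[
\int_{Z_l}z(s)\sum_h\rho_{ih}(s)\big[G_{ia}(t-s)-U_h(s,t)\big]\dd s .
\]
Proposition~\ref{prop:identity} gives $U_h(s,t)\le G_{ih}(t-s)$. The gain is therefore zero for $t\le t_{l-1}$ and, by \eqref{eq:eventual}, positive for $t\ge t_{l+1}$.

Increase the last coordinate of $y$ by a sufficiently small positive amount. The new vector is not in $K_\Theta$, by the choice of $\pi$. However, $\pi$ meets all its coordinates except the last, and $\pi^l$ meets all except possibly the $l$th. This contradicts \eqref{eq:helly}. Hence every warehouse $i$ has a path of $j$-dominant arcs to each $j\in\Ret_i$.

\smallskip
\emph{Step 4: the dominant paths are compatible.}
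Suppose that the network is not ordered. Among the pairs $(i,S)$ such that $i$ is neither a hub nor a relay for $S$, choose one that minimizes $\sum_{j\in S}\htau_{ij}$. By Step~3, $\sigma\coloneqq|S|\ge2$.

Let $\Gamma$ be the union of the least-delay paths from $i$ to the retailers in $S$. Let $S_h$ be the set of retailers reachable from $h$ in $\Gamma$. If $j\in S_h$, the $j$-dominant paths from $h$ lie in $\Gamma$ by (F1). Restricting the network to $\Gamma$ cannot increase any $V$, so it preserves $V_h^j$ and the dominance of these arcs. By minimality, each warehouse $h\ne i$ of $\Gamma$ is a hub or a relay for $S_h$. Thus $\Gamma$ without $i$ is ordered, and Step~1 defines $X_h$ and $F_h$ there. For a retailer $h$, set $X_h=0$ and $S_h=\{h\}$.

Choose $\varepsilon>0$ with two properties. First, every walk from $i$ to $j\in S$ of delay at most $\htau_{ij}+\varepsilon$ is a least-delay path. Second, any two of the functions $F_h$ are either identical or different at every point of $(0,\varepsilon]$. The first is possible because delays are positive, and the second because each $F_h$ agrees on $[0,\infty)$ with an entire function.

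We use a finite set $\Theta$ of deadlines of the form $(j,\htau_{ij}+t)$, with $j\in S$ and \emph{offset} $t\in(0,\varepsilon]$. Let $\mu$ be a measure with support $\Theta$, and put $w_j(s)=p_j(\htau_{ij}+s)$. An arc outside $\Gamma$ that leaves a node $h$ of $\Gamma$ at a time $t\ge\htau_{ih}$ is too late for every deadline, so it has price zero. Hence the prices $p_h(t)$, $t\ge\htau_{ih}$, can be computed within $\Gamma$. By \eqref{eq:representation}, every arc $(i,h)$ of $\Gamma$ satisfies
\begin{equation}\label{eq:option}
p_h(s+\tau_{ih})=\mathbb E\max_{j\in S_h}w_j(s+X_h),\qquad s\ge0 .
\end{equation}

Consider the following maximum-flow policies in $\Gamma$. Node $i$ uses an arc $(i,h(s))$ at time $s$. Relays use their fixed arcs. A hub $h$ serves, at time $\htau_{ih}+s$, a retailer $j\in S_h$ with the largest $w_j(s)$. We keep the rules at relays and hubs fixed and vary only $h(\cdot)$. For $\theta\in\Theta$, let $c_{h,\theta}(s)$ be the fraction of a unit sent on $(i,h)$ at time $s$ that reaches the retailer of $\theta$ by the time of $\theta$. For $\nu\in\mathbb R^\Theta$, set $\varphi_h(s;\nu)=\sum_\theta\nu_\theta c_{h,\theta}(s)$. In the setting of Step~2,
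\begin{equation}\label{eq:selection}
\langle\nu,A\rangle=\int_0^\varepsilon\beta_i\e^{-\beta_is}\varphi_{h(s)}(s;\nu)\dd s .
\end{equation}
Note that $\varphi_h(s;\mu)$ equals \eqref{eq:option}. Choose $h(s)$ to maximize it, and let $y$ be the resulting vector of deliveries. Then $\langle\mu,y\rangle=p_i(0)$. By Proposition~\ref{prop:identity}, $\mu$ belongs to the normal cone $\mathcal N$ of $K_\Theta$ at $y$.

If finitely many convex sets have a common interior point, the normal cone of their intersection is the sum of their normal cones \cite[Cor.~23.8.1]{rockafellar1970}. This applies to \eqref{eq:helly}, since every negative vector is an interior point. A normal to $K_{\Theta'}$ is supported in $\Theta'$. So $\mu$ is a sum of elements of $\mathcal N$, each with at most $\kappa$ nonzero entries. A maximal linearly independent family of these summands must still cover $\Theta$ with its supports. Therefore
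\begin{equation}\label{eq:dimension}
\dim\mathcal N\ge|\Theta|/\kappa .
\end{equation}

On the other hand, \eqref{eq:selection} shows that, for every $\nu\in\mathcal N$, the choice $h(s)$ maximizes $\varphi_h(s;\nu)$ almost everywhere. If $h(\cdot)$ switches from $a$ to $a'$ at a point $s$ where the functions $c$ are continuous, then
\begin{equation}\label{eq:tie}
\varphi_a(s;\nu)=\varphi_{a'}(s;\nu)\qquad\text{for all }\nu\in\mathcal N .
\end{equation}
We now choose $\mu$ so that these equations contradict \eqref{eq:dimension}. Take $n>\kappa\sigma$ and $t_l=l\varepsilon/n$.

\smallskip
\emph{Case A: the arc $(i,j)$ exists for some $j\in S$.}
By Step~3 and (F2), a direct arc is the unique dominant arc for its retailer. As $i$ is not a hub for $S$, some $j'\in S$ has no direct arc. Then $i$ is neither a hub nor a relay for $\{j,j'\}$, so $S=\{j,j'\}$. Let $(i,a)$ be $j'$-dominant, and let $s_l$ be the midpoint of $(t_{l-1},t_l)$.

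Give $j'$ one deadline, with index $0$, offset $\varepsilon$, and weight $1$. Give $j$ deadlines with offsets $t_1,\dots,t_n$, weighted so that $w_j=F_a(\varepsilon-s_l)<1$ on $(t_{l-1},t_l]$. The weights are positive because $F_a$ is strictly increasing.

If $j'\in S_h$, then \eqref{eq:option} equals $F_h(\varepsilon-s)\le F_a(\varepsilon-s)$. Otherwise it is at most $w_j(s)$, the price of the direct arc. We may thus take $h(s)=a$ on $(t_{l-1},s_l)$ and $h(s)=j$ on $(s_l,t_l)$. Then \eqref{eq:tie} reads
\[
\nu_0F_a(\varepsilon-s_l)=\nu_l+\dots+\nu_n,\qquad l=1,\dots,n .
\]
So $\dim\mathcal N\le1$, contradicting \eqref{eq:dimension}.

\smallskip
\emph{Case B: there is no arc from $i$ to $S$.}
Let $j_0,j_1,\dots$ enumerate $S$ with period $\sigma$. For $l=1,\dots,n$, deadline $l$ has retailer $j_l$, offset $t_l$, and weight $\omega^l$, where $0<\omega<1/2$. Each hub then serves the retailer whose deadline comes next among those it can reach. The function $c_{h,l}$ is a linear combination of the functions $F_h(t_{l'}-s)$. It is continuous, is analytic on each closed grid interval, and vanishes for $s\ge t_l$. Moreover,
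\begin{equation}\label{eq:diagonal}
c_{h,l}(s)=\mathbf 1_{\{j_l\in S_h\}}F_h(t_l-s),\qquad s\in[t_{l-1},t_l).
\end{equation}
By \eqref{eq:translate} and the choice of $\varepsilon$, the arcs that maximize \eqref{eq:diagonal} are exactly the $j_l$-dominant ones.

Take $\omega$ so small that, at each of the finitely many times $t_l$, every maximizer $h$ of $\varphi_h(t_l;\mu)$ maximizes $(c_{h,l+1},c_{h,l+2},\dots)(t_l)$ lexicographically. Let $0\le l\le n-\sigma+1$, and let $h$ be such a maximizer. By minimality, $i$ is a relay for $S\setminus\{j_l\}$, through some arc $(i,a)$. The first coordinate forces $j_{l+1}\in S_h$ and $F_h=F_a$. If $r<\sigma$ and $j_{l+1},\dots,j_{l+r-1}\in S_h$, then
\[
c_{h,l+r}(t_l)=\mathbf 1_{\{j_{l+r}\in S_h\}}\big[F_a(t_r)-F_a(t_{r-1})\big],
\]
and comparison with $a$ forces $j_{l+r}\in S_h$. By induction, $(i,h)$ is dominant for every retailer in $S\setminus\{j_l\}$. It is not $j_l$-dominant, because $i$ is not a relay for $S$.

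Break ties in a fixed order, so that $h(\cdot)$ is piecewise constant by analyticity. For $1\le l\le n-\sigma+1$, the chosen arc is $j_l$-dominant near $t_{l-1}$ and is not $j_l$-dominant near $t_l$. It therefore switches between the two types at some point of $(t_{l-1},t_l)$. In the corresponding equation \eqref{eq:tie}, the entries $\nu_1,\dots,\nu_{l-1}$ do not occur, and $\nu_l$ has a nonzero coefficient by \eqref{eq:diagonal}. Hence each $\nu\in\mathcal N$ is determined by its last $\sigma-1$ entries. This contradicts \eqref{eq:dimension} and completes the proof.
\end{proof}

Two families of ordered networks are worth noting. The first consists of the networks, with any delays and rates, in which each warehouse has either one outgoing arc or only arcs to retailers. The second consists of all single-retailer networks with a common delay $\tau$ and a common rate $\beta$. In the latter, let $n_i$ be the least number of arcs from $i$ to the retailer, and let $\psi_n$ be the Erlang distribution function with shape $n$ and rate $\beta$. Since $\psi_n(r-n\tau)$ is nonincreasing in $n$, the functions
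\begin{equation}\label{eq:erlang}
V_i(r)=\psi_{n_i}(r-n_i\tau)
\end{equation}
solve \eqref{eq:V}, and every arc that reduces $n_i$ is dominant.

For the chain and the constant data of \cite{giordano2026}, we have $n_i=N-i$, and the left-hand side of \eqref{eq:explicit} is the retailer inventory under maximum flows. The $N$ inequalities of \cite[Thm.~1]{giordano2026} express its positivity on consecutive time intervals. Theorem~\ref{thm:dichotomy} thus contains that result, shows that its conditions are necessary for every policy with the same input capacity, and identifies how far conditions of this type extend.

%---------------------------------
\section{Control design}
\label{sec:control}

We now apply Theorem~\ref{thm:general} to a given design scenario, without assuming that the network is ordered. Section~\ref{subsec:selection} concerns the reserves, and Section~\ref{subsec:strategy} the flows during the shock.

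\subsection{Selection of minimum-cost inventories}
\label{subsec:selection}

As in \cite{giordano2026}, we use a quadratic holding cost. Given coefficients $\gamma_i>0$, lower bounds $\underline x_i\ge0$, and a safety margin $\epsilon>0$, consider
\begin{equation}\label{eq:design}
\min_{\mathbf x_0\ge\underline{\mathbf x}}\ \sum_i\gamma_ix_{0,i}^2\qquad\text{s.t.}\quad m^\star(\mathbf x_0)\ge\epsilon .
\end{equation}

\begin{proposition}\label{prop:design}
Problem \eqref{eq:design} has a unique solution $\mathbf x^\star$. There is a finite measure $\mu\ge0$ on $\Omega$ whose prices satisfy
\[
x_i^\star=\max\{\underline x_i,\ p_i(0)/(2\gamma_i)\}\qquad\text{for every node } i .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:minimax}, the feasible set is an intersection of closed half-spaces. It is nonempty because the retailer stocks can be large. The cost is coercive and strictly convex, which gives existence and uniqueness.

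Regard \eqref{eq:design} as a convex problem in $(\mathbf x_0,\mathbf u,\mathbf f)$, with the constraint $x\ge\epsilon$ in $C(\Omega)$. Large retailer stocks satisfy this constraint strictly. By the multiplier theorem under Slater's condition \cite[Sec.~8.3]{luenberger1969}, there is $\mu\ge0$ such that an optimal triple minimizes $\sum_i\gamma_ix_{0,i}^2-\langle\mu,x\rangle$ without that constraint. Minimizing first over policies leaves, by Proposition~\ref{prop:identity}, the function $\sum_i(\gamma_ix_{0,i}^2-p_i(0)x_{0,i})$ plus a constant. Its minimizer over $\mathbf x_0\ge\underline{\mathbf x}$ is the stated one.
\end{proof}

\subsection{Control strategy during the shock}
\label{subsec:strategy}

The routing fractions can be constructed by the multiplicative weights method \cite{freund1999}. Fix integers $k\ge2$ and $n\ge1$, and take the set $\Theta_k$ of \eqref{eq:grid}. Let $B>0$ be the sum of $D$, all initial and in-transit stock, and the total input capacity over $[0,\hT]$. Every retailer inventory then lies in $[-D,B-D]$. Put $\zeta=B^{-1}\sqrt{8\ln(k|\Ret|)/n}$.

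For $r=1,\dots,n$, let $\mu^r$ be the probability measure on $\Theta_k$ with weights proportional to $\exp(-\zeta\sum_{r'<r}x^{r'}_j(t))$, and let $x^r$ be the trajectory of a policy that is greedy for $\mu^r$.

\begin{proposition}\label{prop:control}
The average of the $n$ pairs $(\mathbf u,\mathbf f)$ so obtained is a maximum-flow policy. Its trajectory $\bar x$ satisfies
\begin{equation}\label{eq:guarantee}
\min_\Omega\bar x\ \ge\ m^\star-B\sqrt{\frac{\ln(k|\Ret|)}{2n}}-\frac Dk .
\end{equation}
\end{proposition}

\begin{proof}
The equalities $u_i=\bar u_i$ and $\sum_hf_{ih}=\beta_ix_i$ are preserved by averaging. Let $W_r=\sum_{\Theta_k}\exp(-\zeta\sum_{r'\le r}x^{r'})$. Hoeffding's lemma states that $\ln\mathbb E\,\e^{-\zeta X}\le-\zeta\,\mathbb EX+\zeta^2B^2/8$ when $X$ lies in an interval of length $B$. Since $\langle\mu^r,x^r\rangle=J(\mu^r)\ge m^\star$, it gives
\[
\ln(W_r/W_{r-1})\le-\zeta m^\star+\zeta^2B^2/8 .
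\]
Sum over $r$, and use $W_0\le k|\Ret|$ and $\ln W_n\ge-\zeta n\min_{\Theta_k}\bar x$. Substituting $\zeta$ and applying \eqref{eq:grid} yields \eqref{eq:guarantee}.
\end{proof}

The averaged policy is applied in the local feedback form \eqref{eq:maxflow}, under which the warehouses form a positive linear system. The guarantee therefore persists when the actual inventories and histories exceed the design values and the cumulative demands are smaller. For a prescribed error relative to $B$, the number of passes of \eqref{eq:prices} does not depend on the number of warehouses or arcs.

%---------------------------------
\section{Analytical validation}
\label{sec:validation}

The counterexamples behind Theorem~\ref{thm:dichotomy} use time-varying demands. We now solve exactly an example with a constant shock, which also shows that the order of \eqref{eq:rate} is sharp.

Take the chain $1\to2\to3$ with unit delays and rates, and add a bypass arc $(1,3)$ with delay $4$. Let $\bar u_1=1$, $\bar u_2=0$, $d_3=3/2$, $\hT=5$, and $\mathbf x_0=(1,0,\xi)$, with zero histories. Without the bypass, this is an instance of \cite[Thm.~1]{giordano2026}.

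\begin{proposition}\label{prop:example}
In this example $m^\star=\xi-\xi^\star$, where
\[
\xi^\star=\frac{11}2-\frac1{2\e(\e-1)}\approx5.393 .
\]
Moreover, for every $k\ge1$,
\[
\frac{\e^{-3}}{20(k+1)}\le m_k-m^\star\le\frac{15}{2k}.
\]
\end{proposition}

\begin{proof}
Under a maximum-flow policy, $x_1\equiv1$. Let $g(s)\in[0,1]$ be the bypass flow, with $g=0$ for $s>1$. On $[0,4]$ the retailer receives at a rate of at most $1$, so $x_3$ decreases. For $r\in[0,1]$, integrating \eqref{eq:dynamics} gives
\begin{equation}\label{eq:example}
\begin{aligned}
x_3(4+r)={}&\xi-5-\frac r2-\int_r^1g(s)\dd s\\
&+\e^{-2-r}\Big(1+\int_0^1g(s)\e^s\dd s\Big).
\end{aligned}
\end{equation}
Choose $g^\star(s)=\frac12+\frac{\e^{-s}}{2(\e-1)}$, which lies in $(0.6,0.8)$ on $[0,1]$. Then \eqref{eq:example} equals $\xi-\xi^\star$ for all $r$, so $m^\star\ge\xi-\xi^\star$.

Let $\chi=1/(\e^3-\e)$. Define $\mu\in\mathcal P$, supported on $[4,5]$, by $p_3=1$ on $[0,4]$ and $p_3(4+r)=1-\chi\e^r$ for $r\in(0,1]$. From \eqref{eq:prices},
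\[
p_2(s+1)=1-\e^{s-2}(\e^{-1}+\chi)=1-\chi\e^s,\quad s\in[0,2].
\]
The two arcs leaving node $1$ thus have equal prices for $s\in(0,1]$, and the bypass has price zero afterwards. So $g^\star$ is greedy for $\mu$, and $m^\star\le J(\mu)=\xi-\xi^\star$.

Now take any $k$ instants. Those of the form $4+r$ divide $[0,1]$ into at most $k+1$ cells, of lengths $\ell_1,\ell_2,\dots$. Decrease $g^\star$ by $1/5$ on the first half of each cell, and increase it by $1/5$ on the second half. The integral $\int_r^1g$ is unchanged when $r$ is an endpoint of a cell. The integral $\int_0^1g(s)\e^s\dd s$ grows by at least $\sum_l\ell_l^2/20\ge1/(20(k+1))$. By \eqref{eq:example}, $x_3$ grows by at least $\e^{-3}/(20(k+1))$ at all endpoints, including $t=4$. At earlier instants, $x_3(t)\ge x_3(4)$. This proves the lower bound. The upper bound is \eqref{eq:rate}.
\end{proof}

For comparison, the chain without the bypass can survive exactly when $\xi>11/2-\e^{-3}\approx5.450$. With the bypass, testing one instant at a time accepts every $\xi>11/2-\e^{-2}\approx5.365$. The true threshold lies strictly between these values. For every $k$, some stock $\xi<\xi^\star$ passes the $k$-deadline test although no policy survives.

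%---------------------------------
\section{Conclusions}
\label{sec:conclusions}

We characterized the inventories from which a delayed single-commodity network with stock-proportional release limits can serve a given demand over a finite horizon, allowing every admissible policy. One deadline per retailer decides survival in ordered networks, while in all other networks no fixed number of deadlines works for every scenario. The worst-case error with $k$ deadlines per retailer is of order $1/k$, and this order already occurs for three nodes and a constant shock.

Our design covers the reserves and the shock mode, but not the regulation of a general network toward these reserves before the shock. The classification also remains open when only constant shocks are allowed, and when arc capacities or nonlinear release limits are added.

\end{document}
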